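# The Sample Complexity of Identifying the Generalized Condorcet Winner of a Typical Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-dueling bandits, a learner queries sets of $k$ out of $m$ arms and observes a winner. We ask how many queries are needed to identify the generalized Condorcet winner (GCW) of a *uniformly random* instance, if the error probability must be at most $\gamma$ on *every* instance with a GCW and unique modes. For $\gamma\le 1/20$ and sufficiently large $m\ge k^2$, the optimal median number of queries is
$$\Theta\left(\frac{m\ln(1/\gamma)}{\min\{k,\ \ln k+\ln\ln(1/\gamma)\}}\right).$$
Thus, at fixed confidence, larger query sets save only a factor $\ln k$. A saving of order $k$ requires $\gamma$ to be doubly exponentially small in $k$. If in addition $m$ and $\ln(1/\gamma)/\ln k$ tend to infinity, we determine the exact leading constant. Both results extend to uniformly random instances with a prescribed margin $h$, for algorithms that may be tuned to $h$.

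## 1 Introduction

A multi-dueling bandit assigns a distribution of the winner to each set of $k$ out of $m$ arms. An arm is a generalized Condorcet winner (GCW) if it is a most likely winner of every set that contains it. Haddenhorst, Bengs and Hüllermeier [1] study how to identify this arm with error probability at most $\gamma$, and they propose the Dvoretzky–Kiefer–Wolfowitz tournament (DKWT) for this purpose. Their guarantees depend on the *gaps* between the two largest winning probabilities of the sets. Several of their experiments use instances drawn uniformly from those that have a GCW and all gaps at least $h$.

How hard is such a random instance? To our knowledge, this has not been asked, and the bounds of [1] leave it wide open. Write $L=\ln(1/\gamma)$ and take $h=0$. Among $m/(k-1)$ random sets, the smallest gap is of order $1/m$, so the guarantee for DKWT is at least of order $m^2L$. On the other hand, for large $m\ge k^2$, a random instance contains many sets in which one arm almost always wins. A learner who knew these sets could finish after $O(mL/k)$ queries (Remark 5.3). The answer therefore depends on how informative a set the learner can afford to find.

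We resolve this trade-off. For $\gamma\le1/20$, $h\in[0,1)$ and sufficiently large $m\ge k^2$, the optimal median sample complexity is
$$\Theta\left(\frac{mL}{\min\{k,\ kh+\ln(kL)\}}\right).$$
If also $m\to\infty$ and $L/\ln k\to\infty$, there is a sharp threshold at an explicit time $t^*$. Every correct algorithm needs $(1-o(1))t^*$ queries with probability tending to one, and some correct algorithm needs only $(1+o(1))t^*$. Table 1 lists some consequences. For large $k$, the leading constant changes its form at $\gamma=e^{-k}$.

**Table 1:** Optimal median sample complexity for $h=0$, $m\ge k^2$ and $m\to\infty$. The exponent $\nu>0$ is fixed.

| Regime | Number of queries |
|---|---|
| $k\ge2$, $\gamma\le1/20$ | $\Theta\big(mL/\min\{k,\ln(kL)\}\big)$ |
| $k$ fixed, $L\to\infty$ | $\sim mL/\big((k-1)\ln2\big)$ |
| $k\to\infty$, $L=k^\nu$, $\nu\le1$ | $\sim mL/\big([1-\nu+(1+\nu)\ln(1+\nu)]\ln k\big)$ |
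| $k\to\infty$, $L=k^\nu$, $\nu\ge1$ | $\sim mL/\big((1+\nu)\ln 2\,\ln k\big)$ |
| $k\to\infty$, $L=e^{\nu k}$ | $\sim mL/\big((1-e^{-\nu})\,k\ln2\big)$ |

Section 3 formalizes the problem, and Sections 4 and 5 give the lower and upper bounds. The proofs are in the appendices.

## 2 Related Work

The GCW has been studied for regret minimization [2], with fixed confidence [1] and with a fixed budget [3]. Under the Plackett–Luce assumption [4], all sets share one parameter vector. In a uniformly random instance, the sets are independent given the GCW.

The closest results concern $k=2$. Karnin [5] separates finding a candidate from verifying it. Saad, Thuot and Verzelen [6] describe, up to logarithmic factors, the trade-off between locating a strong opponent for each arm and certifying that arm's defeat. On our random instances with $k=2$, their bound is $mL$ up to logarithmic factors. We remove these factors, find the constant, and determine the dependence on $k$.

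Instance-wise lower bounds [1, 8, 9] do not charge for locating informative queries. Simchowitz, Jamieson and Recht [10] show for ordinary bandits that averaging over instances reveals such costs. Jang, Komiyama and Yamazaki [7] show that, under a Gaussian prior, any algorithm that is correct on all instances has infinite expected sample complexity. This motivates our use of quantiles.

We use several standard ideas: changes of measure [8], the spacings representation of order statistics [14], searching a population for a biased coin [11], geometric elimination rounds [12] and testing by betting [13]. Algorithm 2 follows the scheme of [5].

## 3 The Average-Case GCW Identification Problem

Throughout, $2\le k\le m$, $h\in[0,1)$, $\gamma\in(0,1/20]$ and $L=\ln(1/\gamma)$.

### 3.1 Probability Models and Solutions

We use the notation of [1]. Let $[m]_k$ be the family of $k$-subsets of $[m]$. A probability model is a family $\mathbf P=\{\mathbf P(\cdot|S)\}_{S\in[m]_k}$, where $\mathbf P(\cdot|S)$ is a distribution on $S$. Querying $S$ returns an independent sample from this distribution.

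The class $PM_k^m(\exists\mathrm{GCW}\wedge\Delta^0)$ consists of the models in which every set has a unique mode and some arm $i^*$ is the mode of all sets containing it. For $h>0$, the subclass $PM_k^m(\exists\mathrm{GCW}\wedge\Delta^h)$ requires that in every set the probability of the mode exceeds all others by at least $h$.

An algorithm $\mathcal A$ makes $T^{\mathcal A}$ adaptive queries and returns an arm $D(\mathcal A)$. It is a **solution** if, on every model in $PM_k^m(\exists\mathrm{GCW}\wedge\Delta^0)$, it terminates almost surely and returns $i^*$ with probability at least $1-\gamma$. It may depend on $m,k,\gamma$ and $h$. Our proofs use only one result of [1]: DKWT is a solution for every prescribed error probability [1, Theorem E.1].

### 3.2 Uniformly Random Probability Models

We write $\mathbb P_h$ for probability when $\mathbf P$ is drawn from normalized Lebesgue measure on $PM_k^m(\exists\mathrm{GCW}\wedge\Delta^h)$ and the algorithm is then run on $\mathbf P$.

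**Lemma 3.1.** *Under $\mathbb P_h$, the vectors $\mathbf P(\cdot|S)$ are independent given $i^*$, and each is generated as follows. Draw a uniform ranking $\sigma:[k]\to S$, conditioned on $\sigma(1)=i^*$ if $i^*\in S$. Independently, let $q_{(1)}>\dots>q_{(k)}$ be the sorted coordinates of a uniform point $q$ of the simplex. Set*
$$\mathbf P(\sigma(r)|S)=h\mathbf 1_{\{r=1\}}+(1-h)q_{(r)}.$$
*Moreover, the vector of spacings $d_r=r(q_{(r)}-q_{(r+1)})$, with $q_{(k+1)}=0$, is uniform on the simplex.*

We also use the elementary identity
$$\mathbb P(q_1,\dots,q_r\ge x)=(1-rx)_+^{k-1}\qquad(x\ge0).\tag{1}$$

### 3.3 The Critical Number of Queries

Define
$$b_0=1-k^{-1/(k-1)},\qquad y_0=1-(kL)^{-1/(k-1)},$$
$$b=(1-h)b_0,\qquad y=h+(1-h)y_0.$$
By (1), on average one coordinate of $q$ exceeds $b_0$, and on average one coordinate in $L$ copies of $q$ exceeds $y_0$. Put
$$I=\max_{0\le\alpha\le1}\{y\ln(1+\alpha)+b(1-\alpha)\},\qquad t^*=\frac{mL}{(k-1)I}.\tag{2}$$
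With $z=\max\{b,y/2\}$, the maximum is attained at $1+\alpha=y/z$. Since $b\le y$, we obtain
$$I=y\ln(y/z)-y+2z,\qquad \max\{z,\,y\ln2\}\le I\le y.\tag{3}$$
Finally, $y_0=\Theta(\min\{1,\ln(kL)/k\})$, so that
$$t^*=\Theta\left(\frac{mL}{\min\{k,\ kh+\ln(kL)\}}\right)$$
with absolute constants.

## 4 Lower Bounds

The lower bounds hold for all $k\le m$.

**Theorem 4.1.**

*(i) There are absolute constants $c>0$ and $m_0$ such that, for $m\ge m_0$, every solution satisfies $\mathbb P_h(T^{\mathcal A}\le ct^*)\le1/3$.*

*(ii) For every $\delta\in(0,1)$ there is $Q=Q(\delta)$ such that, for $m\ge Q$ and $L\ge Q$, every solution satisfies $\mathbb P_h(T^{\mathcal A}\le(1-\delta)t^*)\le\delta$.*

Fix $\lambda\ge1$ and put $w=\lambda z$. Call a set $S$ with $p=\mathbf P(\cdot|S)$ **tame** if
$$e(S):=\sum_{l\in S}(p_l-w)_+\le\lambda y-w.$$
If $\lambda y\ge1$, all sets are tame. Call $S$ **exposed** once it is not tame and an arm $l$ with $p_l>w$ has won a query of $S$. The first step is to show that no adaptive search exposes sets quickly.

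**Lemma 4.2.** *For every $\lambda\in(1,2]$ there are $\kappa>0$ and $k_0$, depending only on $\lambda$, with the following property. For $k\ge k_0$, any algorithm exposes at most $t\,(y/L)(kL)^{-\kappa}$ sets in expectation during its first $t$ queries.*

The second step is a change of measure. A query of an unexposed set supplies, on average, at most $\lambda I$ units of log-likelihood against each of $k-1$ arms, whereas almost every arm requires about $L$ units.

**Proposition 4.3.** *Let $\lambda\ge1$. Suppose that, for every $t$, a solution $\mathcal A$ exposes at most $t\rho y/L$ sets in expectation during its first $t$ queries. Then, for $\tau>0$ and $\eta\in(0,1/2)$,*
$$\mathbb P_h(T^{\mathcal A}\le\tau t^*)\le\gamma+\frac{\gamma^\eta+3\tau\rho+3\tau\lambda/(\eta^2L)}{1-1/m-\lambda\tau/(1-2\eta)},\tag{4}$$
*provided that the denominator is positive.*

## 5 Upper Bounds

**Theorem 5.1.** *Let $m\ge k^2$.*

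*(i) There are absolute constants $C$ and $m_0$ such that, for $m\ge m_0$, some solution satisfies $\mathbb P_h(T^{\mathcal A}\le Ct^*)\ge2/3$.*

*(ii) For every $\delta\in(0,1)$ there is $Q=Q(\delta)$ such that, for $m\ge Q$ and $L\ge Q\ln k$, some solution satisfies $\mathbb P_h(T^{\mathcal A}\le(1+\delta)t^*)\ge1-\delta$.*

Both of our algorithms need a supply of *fresh* sets, that is, sets not queried before. For $\varepsilon\in(0,1/2]$, put $s=\lceil\varepsilon k\rceil$ and $g=k-s$. Note that $g\ge\max\{1,(1-2\varepsilon)(k-1)\}$.

**Lemma 5.2.** *If $m\ge k^2$, there are pairwise disjoint families $\mathcal S(G)\subseteq[m]_k$, indexed by $G\in[m]_g$, each consisting of at least $\lfloor(\sqrt m-1)^s\rfloor$ supersets of $G$. In particular, for any $C\ge1$, we have $|\mathcal S(G)|\ge C^k\ln^2m$ once $m\ge m_0(C,\varepsilon)$.*

We use $J=\lceil3\ln m\rceil$ rounds, with thresholds $\ell_r=L+r+1$. These satisfy $\sum_{r\ge1}e^{-\ell_r}\le\gamma/2$.

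### 5.1 High Confidence

Algorithm 1 looks for a set containing one arm $a$ of probability about $y$ and a few arms $B$ of probability about $b$. It then bets that these arms win more often than the arm $j$ under test. The parameter $\alpha$ in (2) is the share of the stake placed on $a$.

If $k=2$ or $y\ge2b$, put $\alpha=1$ and $K=0$. Otherwise put $\alpha=y/b-1$ and $K=\lceil1/\varepsilon\rceil$. For $|B|=K$, define
$$\varphi_j(X)=1+(1-\varepsilon)\Big(\alpha\mathbf 1_{\{X=a\}}+\frac{1-\alpha}{K}\mathbf 1_{\{X\in B\}}-\mathbf 1_{\{X=j\}}\Big),$$
omitting the middle term when $K=0$.

Call $S\supset G$ **good** if its $K+1$ most likely arms lie outside $G$ and
$$q_{(1)}\ge(1-\varepsilon)y_0,\qquad q_{(K+1)}\ge(1-\varepsilon)b_0.$$
Let $\pi$ be the probability of this event when $i^*\notin S$. For small $\varepsilon$, set
$$N=\Big\lceil\frac1{\varepsilon\pi}\Big\rceil,\qquad n_0=\Big\lceil\frac{4\ln(2kN/\varepsilon)}{\varepsilon^2y}\Big\rceil,\qquad\eta=7\varepsilon+2\sqrt\varepsilon\ln\frac1\varepsilon.$$

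**Algorithm 1: Screen and certify**

1. Set $F=[m]$.
2. For $r=1,\dots,J$, split $F$ uniformly at random into $\max\{2,\lceil|F|/g\rceil\}$ parts whose sizes differ by at most one. Run the following *test* on each part $U$.
   - Extend $U$ to a $g$-set $G$ by adding uniformly random arms.
   - *Screening.* Query $N$ fresh sets of $\mathcal S(G)$, each $n_0$ times, obtaining empirical frequencies $\hat p$. Select the lexicographically first triple $(S,a,B)$ with $a\in S\setminus G$, $B\subseteq S\setminus(G\cup\{a\})$, $|B|=K$, $\hat p_a\ge(1-2\varepsilon)y$, and $\hat p_l\ge(1-2\varepsilon)b$ for all $l\in B$. If there is none, end the test.
   - *Certification.* Query $S$ another $n=\lceil\ell_r/((1-\eta)I)\rceil$ times, obtaining $X_1,\dots,X_n$. Remove from $F$ every $j\in U$ with $\sum_{i\le n}\ln\varphi_j(X_i)\ge\ell_r$.
3. If $|F|=1$, return its element. Otherwise run DKWT on $[m]$ with error probability $\gamma/2$.

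### 5.2 Moderate Confidence

For small $L$, screening is too expensive. Instead, we first guess the GCW and then use it as the opponent of all other arms. Take $\varepsilon=1/2$ in Lemma 5.2, and put $v=h+(1-h)H_k/k$, where $H_k=\sum_{r\le k}1/r$. To *sample $G$ at size $n$* means to query $n$ fresh sets of $\mathcal S(G)$ once each. We write $W_j$ for the number of these queries won by $j$.

**Algorithm 2: Guess and verify**

1. Set $F=[m]$. For $r=1,\dots,J$, split $F$ into as few parts of size at most $g$ as possible. Extend each part $U$ to a $g$-set and sample it at size $n=\lceil32r/v\rceil$. Remove each $j\in U$ with $W_j<nv/2$.
2. Let $a$ be a remaining arm, or any arm if none remains.
3. Reset $F=[m]\setminus\{a\}$. For $r=1,\dots,J$, split $F$ into as few parts of size at most $g-1$ as possible. Extend each part $U$ to a $g$-set containing $a$ and sample it at size $n=\lceil16\ell_r/v\rceil$. Remove each $j\in U$ with $(3/2)^{W_a}(1/2)^{W_j}\ge e^{\ell_r}$.
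4. If $F=\emptyset$, return $a$. Otherwise run DKWT on $[m]$ with error probability $\gamma/2$.

**Remark 5.3.** Theorem 4.1 cannot be proved instance by instance. Given $\mathbf P$, run Algorithm 1 with $y=y_0=1$, $\alpha=1$, $K=0$ and $I=\ln2$, and read $\hat p$ from a stored copy of $\mathbf P$ instead of sampling. This is still a solution, because correctness uses only the certification step. The analysis in Appendix C applies with no screening cost. Hence, for large $L$ and large $m\ge k^2$, most instances admit a tailored solution with median about $mL/((k-1)\ln2)$. The factor $(\ln 2)/I$ in $t^*$ is the price of not knowing the informative sets.

## 6 Conclusion

For large $m\ge k^2$, we have determined the sample complexity of a typical GCW identification problem, including its leading constant when $L/\ln k\to\infty$. It is governed by the largest winning probabilities that the learner can afford to find.

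The leading constant for $L=O(\ln k)$ and matching upper bounds for $m<k^2$ remain open. Our lower bounds do not cover algorithms that are required to be correct only on models with a margin $h>0$. We have not optimized running time or the thresholds $m_0$ and $Q$.

## A Proofs for Section 3

**Proof of Lemma 3.1.** Given $i^*$, the constraints on different sets are separate, which gives independence. For a fixed ranking, the linear map $p\mapsto(r(p_{(r)}-p_{(r+1)}))_{r\le k}$ takes the distributions with that ranking bijectively onto the simplex. The margin condition says that the first coordinate of the image is at least $h$. This part of the simplex is the image of the whole simplex under $d\mapsto(h,0,\dots,0)+(1-h)d$. Affine bijections preserve uniformity, and all admissible rankings have the same volume. ∎

## B Proofs for Section 4

**Proof of Lemma 4.2.** We may assume $\lambda y<1$. Constants $C$ depend only on $\lambda$, and $k$ is large in terms of $\lambda$. Since $y_0<1/\lambda$,
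$$\frac{\ln(kL)}{k-1}=-\ln(1-y_0)\le Cy_0.$$
Also $\frac12\ln k\le(k-1)b_0\le\ln k$. Put $\varepsilon=(\lambda-1)/3$, $x_0=1-L^{-1/(k-1)}$ and
$$\beta=(1+\varepsilon)b_0,\qquad u=(1+\varepsilon)x_0+\varepsilon b_0,\qquad R=\Big\lceil\frac{3\ln(kL)}{\varepsilon\ln k}\Big\rceil.$$
Using $b_0+x_0=y_0+b_0x_0\le(1+b_0)y_0$, we obtain
$$\beta+u\le\lambda y_0,\qquad R\beta\le Cy,\qquad R\le\varepsilon(k-1)/16.\tag{5}$$
Call a set *crowded* if $q_{(R+1)}>\beta$. Call its $R$ most likely arms its *top arms*, and put
$$Y=\sum_{r\le R}(q_{(r)}-q_{(R+1)})=d_1+\dots+d_R.$$
By Lemma 3.1, $Y\sim\mathrm{Beta}(R,k-R)$. It is independent of the ranking and of $(d_{R+1},\dots,d_k)/(1-Y)$.

**Claim 1:** *If an exposed set is not crowded, then $Y>u$ and a top arm has won one of its queries.*

*Proof.* Put $\beta'=(1-h)\beta\le w$. In a set that is not crowded, only top arms can have probability above $\beta'$. This proves the second assertion. If $Y\le u$, then (5) gives
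$$\sum_l(p_l-\beta')_+\le h+(1-h)u\le\lambda y-\beta'.$$
Raising the level from $\beta'$ to $w$ either makes the sum zero or decreases it by at least $w-\beta'$. So the set would be tame. □

**Claim 2:** *A set is crowded with probability at most $(kL)^{-3}$. The function $\psi(Y)=(h+Y+R\beta)\mathbf 1_{\{Y>u\}}$ satisfies*
$$\mathbb E\psi(Y)\le C\,\frac yL\,(kL)^{-\varepsilon/4+C/\ln k}.$$

*Proof.* By (1), a union bound and Bernoulli's inequality, the first probability is at most
$$k^{R+1}(1-b_0)^{(1+\varepsilon)(R+1)(k-1)}=k^{-\varepsilon(R+1)}\le(kL)^{-3}.$$
For $\theta=(1-\varepsilon/8)(k-1)$, the Beta integral and (5) give
$$\mathbb E(1-Y)^{-\theta}=\prod_{r=1}^R\frac{k-r}{k-r-\theta}\le(16/\varepsilon)^R\le(kL)^{C/\ln k}.$$
Thus $\mathbb P(Y>x)\le(kL)^{C/\ln k}(1-x)^\theta$. Integrating this tail yields
$$\mathbb E\psi(Y)\le(h+R\beta+u+1/\theta)\,(kL)^{C/\ln k}(1-u)^\theta.$$
The first factor is at most $Cy$. Moreover, $1-u\le(1-x_0)^{1+\varepsilon}e^{-\varepsilon b_0}$, so $(1-u)^{k-1}\le L^{-1}(kL)^{-\varepsilon/2}$. Hence $(1-u)^\theta\le L^{-1}(kL)^{-\varepsilon/4}$. □

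**Claim 3:** *Let $T_S$ count the queries of $S$ among the first $t$ queries. Then $S$ is exposed by time $t$ with probability at most $((kL)^{-3}+\mathbb E\psi(Y))\,\mathbb ET_S$.*

*Proof.* Generate the feedback sequence of every set in advance, and let $X_1,X_2,\dots$ be that of $S$. The event $\{T_S\ge1\}$ is independent of the sorted probabilities of $S$. So $S$ is both crowded and queried with probability at most $(kL)^{-3}\mathbb ET_S$.

Let $A_n$ be the event that $T_S\ge n$ and none of $X_1,\dots,X_{n-1}$ is a top arm. Let $\mathcal G$ be generated by $i^*$, the algorithm's randomness, the vectors and feedback of all other sets, the ranking of $S$, and $(d_{R+1},\dots,d_k)/(1-Y)$. Then $Y$ is independent of $\mathcal G$.

The event $A_n$ is determined by $\mathcal G$ and $X_1,\dots,X_{n-1}$. The probability of each non-top arm is $1-Y$ times a $\mathcal G$-measurable number. Therefore
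$$\mathbb P(A_n\mid\mathcal G,\mathbf P(\cdot|S))=c_n(1-Y)^{n-1}$$
for some $\mathcal G$-measurable $c_n\ge0$. Since $\psi$ is nondecreasing and $(1-Y)^{n-1}$ is nonincreasing in $Y$, Chebyshev's association inequality gives
$$\mathbb E[\psi(Y)\mathbf 1_{A_n}]\le\mathbb E\psi(Y)\,\mathbb P(A_n)\le\mathbb E\psi(Y)\,\mathbb P(T_S\ge n).$$
If $S$ is not crowded, its top arms have total probability at most $h+Y+R\beta$. The left side therefore bounds the probability that $S$ is not crowded, $Y>u$, and a top arm first wins at the $n$th query of $S$, by time $t$. Sum over $n$ and apply Claim 1. □

Summing Claim 3 over $S$, and using $\sum_ST_S\le t$ and $y\ge1/k$, proves the lemma with $\kappa=\varepsilon/5$. ∎

**Proof of Proposition 4.3.** Put $t=\tau t^*$ and $E=\{T^{\mathcal A}\le t,\ D(\mathcal A)=i^*\}$. All sums over queries run up to time $\min\{T^{\mathcal A},\lfloor t\rfloor\}$. By (3),
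$$kt\le3\tau mL/y.\tag{6}$$

For $j\ne i^*$, define $\mathbf P^{[j]}$ by changing only the sets that contain $j$ and have another mode. On such a set, replace $p=\mathbf P(\cdot|S)$ by
$$p^{[j]}_l=\frac{\min\{p_l,w\}+w\mathbf 1_{\{l=j\}}}{1-e(S)+w}.$$
Almost surely $p_j>0$, so $j$ becomes the unique mode. Thus $\mathbf P^{[j]}\in PM_k^m(\exists\mathrm{GCW}\wedge\Delta^0)$, with GCW $j$, and $E$ has probability at most $\gamma$ under this model. Let $\Lambda_j$ be the log-likelihood ratio of the observations under $\mathbf P$ against $\mathbf P^{[j]}$. Changing measure for each fixed $\mathbf P$ gives
$$\mathbb P_{\mathbf P}\big(E,\ \Lambda_j\le(1-\eta)L\big)\le e^{(1-\eta)L}\gamma=\gamma^\eta.\tag{7}$$

Write $\ln_+x=\max\{\ln x,0\}$. A query of a changed set with winner $X$ increases $\Lambda_j$ by at most
$$\xi=w-e(S)+\ln_+(p_X/w).$$

**Claim:** *On a tame set, $\xi$ has mean at most $\lambda I$ and variance at most $\lambda y$.*

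*Proof.* Put $f_1(x)=x\ln_+(x/w)-(x-w)_+$ and $f_2(x)=x\ln_+^2(x/w)$. Both functions are convex and nondecreasing, and both vanish on $[0,w]$. Hence $x\mapsto f_i(w+x)$ is superadditive on $[0,\infty)$, and
$$\sum_lf_i(p_l)\le f_i(w+e(S))\le f_i(\lambda y).$$
The mean of $\xi$ is $w+\sum_lf_1(p_l)\le w+f_1(\lambda y)=\lambda I$. Its variance is at most $\sum_lf_2(p_l)\le\lambda y\ln^2(y/z)\le\lambda y$. □

Let $n_j$ count the queries of sets changed for $j$. Let $M_j$ be the sum of $\xi-\mathbb E[\xi\mid\mathbf P,S]$ over those of these queries whose set is tame. Given $\mathbf P$, this is a stopped martingale. We have
$$\sum_{j\ne i^*}n_j\le(k-1)t,\qquad\mathbb E\sum_{j\ne i^*}M_j^2\le\lambda ykt.\tag{8}$$
On a set that is neither tame nor exposed, every query so far has $\xi\le w\le\lambda I$. Thus, if $j$ belongs to no exposed set,
$$\Lambda_j\le\lambda In_j+M_j.$$

Call $j\ne i^*$ *exceptional* if $\Lambda_j\le(1-\eta)L$, or $j$ belongs to an exposed set, or $M_j>\eta L$. Let $Z$ count these arms. By (6), (7), (8), the hypothesis and Chebyshev's inequality,
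$$\mathbb E[Z\mathbf 1_E]\le m\Big(\gamma^\eta+3\tau\rho+\frac{3\tau\lambda}{\eta^2L}\Big).$$
Every other arm $j\ne i^*$ has $\lambda In_j\ge(1-2\eta)L$. By (8), there are at most $\lambda\tau m/(1-2\eta)$ such arms. Hence
$$Z\ge m-1-\frac{\lambda\tau m}{1-2\eta}.$$
Combining these bounds with $\mathbb P_h(T^{\mathcal A}\le t)\le\mathbb P_h(E)+\gamma$ proves (4). ∎

**Proof of Theorem 4.1.** (i) For $k\ge k_0(2)$, Lemma 4.2 permits $\lambda=2$ and $\rho=1$. For smaller $k$, take $\lambda=1/y$ and $\rho=0$. In both cases $\lambda$ is bounded by an absolute constant, since $y\ge b_0$. With $\eta=0.45$, we have $\gamma+\gamma^\eta<0.32$. So (4) is at most $1/3$ for a small absolute constant $\tau$ and large $m$.

(ii) Take $\tau=1-\delta$, $\lambda=1+\delta/4$ and $\eta=\delta/8$. The denominator in (4) is at least $\delta/2-1/m$. For $k\ge k_0(\lambda)$, we may take $\rho=L^{-\kappa}$. For smaller $k$, we have $\lambda y\ge1$ once $L$ is large, and may take $\rho=0$. Thus (4) tends to zero as $m,L\to\infty$, uniformly in $k$ and $h$. ∎

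## C Proofs for Section 5

**Proof of Lemma 5.2.** The inclusion graph between $g$-sets and $k$-sets is biregular, with degrees $\binom{m-g}s$ and $\binom ks$. Their ratio is at least $((m-g)/k)^s\ge(\sqrt m-1)^s$. Apply Hall's theorem after replacing every $g$-set by $\lfloor(\sqrt m-1)^s\rfloor$ copies. The last assertion follows from $s\ge\max\{1,\varepsilon k\}$. ∎

**Lemma C.1.** *Consider $J$ elimination rounds. Suppose that round $r$ makes at most $2|F|/g+2$ tests of at most $rc$ queries each. Suppose also that each $j\ne i^*$ survives the first round with probability at most $p$, and each later round with conditional probability at most $2/3$. Then some $j\ne i^*$ survives all rounds with probability $O(m^{-1/5})$, and rounds $2,\dots,J$ use $O(c(pm/g+\ln^2m))$ queries in expectation.*

**Proof.** The first probability is at most $m(2/3)^{J-1}$. At the start of round $r\ge2$, we have $\mathbb E|F|\le1+pm(2/3)^{r-2}$. Summing the costs over $r$ proves the second assertion. ∎

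**Proof of Theorem 5.1(ii).** Fix a small $\varepsilon>0$ and consider Algorithm 1. Constants $c,C>0$ may depend on $\varepsilon$. The notation $o(1)$ refers to $Q\to\infty$, uniformly over the admissible parameters. We have
$$y\ln(1+\alpha)+b(1-\alpha)\ge(1-o(1))I.\tag{9}$$
For $k\ge3$, the left side equals $I$. For $k=2$, use $I\le\ln2$ and $y\to1$.

**Claim 1:** *$N\le C\min\{1+L(kL)^{-\varepsilon^2},\ \varepsilon^{-k}\}$.*

*Proof.* First let $K=0$, and let $Z$ count the coordinates of $q$ that are at least $(1-\varepsilon)y_0$. By (1), $\mathbb E[Z(Z-1)]\le(\mathbb EZ)^2$. Since $1-(1-\varepsilon)y_0\ge\max\{(1-y_0)^{1-\varepsilon},\varepsilon\}$,
$$\mathbb EZ\ge\max\{(kL)^\varepsilon/L,\ \varepsilon^k\}.$$
The mode lies outside $G$ with probability $s/k\ge\varepsilon$, independently of $Z$. The second moment method gives $\pi\ge\varepsilon\,\mathbb EZ/(1+\mathbb EZ)$, as required.

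Now let $K>0$. Then $k\ge3$ and $y_0<2b_0<0.85$, which forces $k\to\infty$ as $Q\to\infty$. For large $k$, we have $1-y_0\ge1-2b_0\ge(1-b_0)^3$, so $L\le k^2$.

Write $q_l=E_l/\sum_iE_i$ with independent standard exponential variables $E_i$. With probability at least $c\min\{1,(kL)^{\varepsilon^2}/L\}$, one of the first $\lfloor k/2\rfloor$ variables exceeds $(1-\varepsilon^2)\ln(kL)$. Independently, with probability $1-o(1)$, at least $K$ of the others exceed $(1-\varepsilon^2)\ln k$. Finally, $\sum_iE_i\le(1+\varepsilon)(k-1)$ except with probability $e^{-ck}=o(1/L)$.

Since $(k-1)y_0\le\ln(kL)$ and $(k-1)b_0\le\ln k$, these three events imply the two inequalities defining a good set. The independent ranking condition has probability at least $(\varepsilon/2)^{K+1}$. Thus $\pi\ge c\min\{1,(kL)^{\varepsilon^2}/L\}$. Together with $L\le k^2$, this gives both bounds on $N$. □

A given $G$ serves at most $k+2$ parts per round. By Claim 1 and Lemma 5.2, fresh sets therefore never run out. Claim 1 and $L\ge Q\ln k$ also bound the screening cost of a test:
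$$Nn_0\le C\big(1+L(kL)^{-\varepsilon^2}\big)\frac{\ln(kL)}y=o(L/I).\tag{10}$$

**Claim 2:** *Algorithm 1 is a solution.*

*Proof.* Fix any model with GCW $i^*$. Whenever $i^*$ is tested, it is the mode of the selected set, so $\mathbb E\varphi_{i^*}(X)\le1$. The factors are positive, and certification uses new samples. By Markov's inequality, $i^*$ is removed in round $r$ with probability at most $e^{-\ell_r}$. These probabilities sum to at most $\gamma/2$. The final call of DKWT terminates almost surely and contributes at most $\gamma/2$. □

**Claim 3:** *Under $\mathbb P_h$, condition on $i^*$, on $G$ and on the history before a test. If $i^*\notin G$, each $j\in U$ survives the test with probability at most $7\sqrt\varepsilon$.*

*Proof.* The $N$ screened vectors are independent. Each is good with probability at least $\pi$, because conditioning on a mode $i^*$ outside $G$ only makes the ranking condition more likely. So a good set exists except with probability $e^{-1/\varepsilon}\le\varepsilon$.

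Consider the level $x=y$ and, if $K>0$, also $x=b>y/2$. For a given arm of a screened set, each of the events
$$\{p_l\ge(1-\varepsilon)x,\ \hat p_l<(1-2\varepsilon)x\},\qquad\{p_l<(1-3\varepsilon)x,\ \hat p_l\ge(1-2\varepsilon)x\}$$
has conditional probability at most $e^{-n_0\varepsilon^2x/2}$ given $p$, by Chernoff's bound, and at most one of them is possible. A union bound excludes all these events except with probability $\varepsilon$.

Let $H$ be the event that a triple is selected and that its true probabilities satisfy
$$p_a\ge(1-3\varepsilon)y,\qquad p_l\ge(1-3\varepsilon)b\quad(l\in B).$$
We have shown that $\mathbb P(H)\ge1-2\varepsilon$.

The selection and $H$ depend only on the probabilities and counts of arms outside $G$. Since $i^*\notin G$, the arms of $G$ are exchangeable. Hence, in the selected set,
$$\mathbb E[p_j\mathbf 1_H]\le\frac{1-(1-3\varepsilon)y}g\le y\Big(\frac{k-1}{g\ln(kL)}+3\varepsilon\Big)\le4\varepsilon y.$$
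Here we used $(1-y)/y\le(1-y_0)/y_0\le(k-1)/\ln(kL)$. Thus, except with probability $2\varepsilon+4\sqrt\varepsilon$, the event $H$ holds and $p_j\le\sqrt\varepsilon\,y$.

Condition on such an outcome, and put $\mu=\mathbb E\ln\varphi_j(X)$. We have $\ln(1+(1-\varepsilon)\alpha)\ge(1-\varepsilon)\ln(1+\alpha)$, and $\ln(1+x)\ge(1-\varepsilon)x$ for $0\le x\le\varepsilon$. Together with (9) and $y\le2I$, these give
$$\mu\ge(1-5\varepsilon)\big(y\ln(1+\alpha)+b(1-\alpha)\big)-\sqrt\varepsilon\,y\ln\frac1\varepsilon\ge(1-\eta+\varepsilon)I.$$
Therefore $n\mu\ge(1+\varepsilon)\ell_r$. Since $\varphi_j(j)=\varepsilon$ and $1\le\varphi_j\le2$ elsewhere,
$$\mathbb E\ln^2\varphi_j(X)\le\mu+p_j\Big(\ln\frac1\varepsilon+\ln^2\frac1\varepsilon\Big)\le C\mu.$$
By Chebyshev's inequality, certification fails to remove $j$ with probability at most $C/(n\mu)=o(1)$. □

It remains to count queries. If $F$ is split into $d$ parts, a given $j\ne i^*$ shares its part with $i^*$ with probability at most $1/d$. Extending the part adds $i^*$ with probability at most $g/m=o(1)$. By Claim 3, $j$ survives the first round with probability at most $8\sqrt\varepsilon$. It survives each later round with conditional probability at most $1/2+7\sqrt\varepsilon+o(1)\le2/3$.

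By (10), the first round costs at most
$$\Big\lceil\frac mg\Big\rceil\frac{(1+o(1))L}{(1-\eta)I}\le\frac{(1+o(1))\,t^*}{(1-2\varepsilon)(1-\eta)}.$$
A test in round $r$ costs at most $4rL/I$. Since $m/g\ge\sqrt m$, Lemma C.1 bounds the expected cost of all later rounds by $O(\sqrt\varepsilon)\,t^*$, with an absolute implied constant. This cost exceeds $\varepsilon^{1/4}t^*$ with probability $O(\varepsilon^{1/4})$.

Finally, DKWT is called with probability at most $\gamma/2+O(m^{-1/5})=o(1)$. Choosing first $\varepsilon$ small and then $Q$ large completes the proof. ∎

**Proof of Theorem 5.1(i).** Let $Q=Q(1/3)$ be given by part (ii), which settles the case $L\ge Q\ln k$. Choose an absolute constant $k_1$ such that $\ln k\ge32$ and $Q\ln k\le k$ for all $k\ge k_1$.

If $k<k_1$ and $L<Q\ln k$, apply part (ii) with the smaller error probability $k^{-Q}$. As $I$ is nondecreasing in $L$, this increases $t^*$ by at most an absolute factor.

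There remains the case $k\ge k_1$ and $L\le k$, in which we use Algorithm 2. Here
$$y_0\le2b_0\le\frac{2\ln k}{k-1}\le\frac{2H_k}k,$$
so $v\ge y/2$. Also $kv\ge H_k\ge32$. The algorithm takes $O(k^3\ln^2m)$ sets from any one family $\mathcal S(G)$, so Lemma 5.2 supplies enough fresh sets.

**Claim 1:** *Algorithm 2 is a solution.*

*Proof.* Fix any model with GCW $i^*$, and suppose that $a\ne i^*$. In a test of $i^*$ in Step 3, each query multiplies $(3/2)^{W_a}(1/2)^{W_{i^*}}$ by a factor of conditional mean $1+(p_a-p_{i^*})/2\le1$. So $i^*$ is removed with probability at most $\sum_re^{-\ell_r}\le\gamma/2$. DKWT terminates almost surely and contributes at most $\gamma/2$. □

**Claim 2:** *Under $\mathbb P_h$, condition on $i^*$ and the past, and sample $G$ at size $n$. Then $\mathbb P(W_j\ge nv/8)\le1/4$ for $j\ne i^*$. If $i^*\in G$, then $\mathbb P(W_{i^*}<nv/2)\le e^{-nv/8}$.*

*Proof.* By Lemma 3.1, the winners of fresh sets are independent, and $\mathbb Eq_{(1)}=\sum_r\mathbb Ed_r/r=H_k/k$. So $i^*$ wins with probability $v$ whenever it is present. By symmetry, any other arm wins with probability at most $1/k$. Apply Markov's inequality and Chernoff's bound. □

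By Claim 2, Step 1 loses $i^*$ with probability at most $\sum_re^{-4r}<0.02$, while every other arm survives a round with probability at most $1/4$. By Lemma C.1, we have $a=i^*$ except with probability $0.02+O(m^{-1/5})$.

Suppose that $a=i^*$. In Step 3, an arm $j$ is removed whenever $W_a\ge nv/2$ and $W_j<nv/8$, because
$$nv\Big(\frac12\ln\frac32-\frac18\ln2\Big)\ge\frac{nv}{10}\ge\ell_r.$$
So $j$ survives a round with probability at most $1/2$. By Lemma C.1, DKWT is then called with probability $O(m^{-1/5})$.

In both steps, a test in round $r$ costs $O(rL/y)$. The expected cost of Step 1, and that of Step 3 given $a=i^*$, are therefore
$$O\big((m/k+\ln^2m)L/y\big)=O(t^*).$$
For large $m_0$ and $C$, Markov's inequality gives $\mathbb P_h(T^{\mathcal A}\le Ct^*)\ge2/3$. ∎
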